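\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Depth separation beyond radial functions:\\ a short proof by independence}
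\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Venturi, Jelassi, Ozuch and Bruna showed that the piece-wise oscillatory functions $e^{2\pi i r(\bv^T\bx+\bw^T\bx_+)}$ separate networks with two hidden layers from networks with one, whatever the weights of the latter. We give a one-page proof of their lower bound. The Fourier energy of the weighted target is a product probability measure, and a neuron reaches only the frequencies in a tube around a line. Inside a tube, one coordinate confines each of the others to a short interval, so by independence every tube has exponentially small mass. The argument also removes two of the three hypotheses of the original theorem, and lowers the oscillation required per coordinate from order $d^2$ to a constant.
\end{abstract}

\noindent\textbf{Keywords:} Neural networks, Depth separation, Product measures

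\section{Introduction}

In high dimension, one additional hidden layer can make a neural network exponentially more economical. Proving this is delicate when the weights of the smaller-depth network are unrestricted, since very large neurons may cancel one another. \citet{eldan2016power} found a way around the difficulty. If the square root of the data density is band-limited, then each neuron, however large, occupies only a tube in the frequency domain. It remains to find a target whose energy cannot be captured by a few tubes, and they constructed a radial one.

The main theorem of \citet{venturi2022depth} carries this strategy over to the non-radial targets
\begin{equation}\label{eq:target}
f_{r,\bw,\bv}:\bx\in\R^d\mapsto e^{2\pi i r(\bv^T\bx+\bw^T\bx_+)},
\end{equation}
where $r\in\R$, $\bv,\bw\in\R^d$, and $\bx_+$ is the coordinate-wise positive part. Nearly all of their proof goes into bounding the energy in one tube. They expand the target over the $2^d$ orthants, bound each term through a Hilbert transform, and sum the terms by counting subsets at a given Hamming distance. They then estimate the volume of a truncated tube by a covering, and integrate separately over low and high frequencies.

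We show that all these steps can be skipped, because the energy in a tube is the probability of an event about independent random variables. The paper contributes the following.
\begin{itemize}
\item In section \ref{sec:lower} we state a lower bound (Theorem \ref{theo:lower}) which contains that of \citet{venturi2022depth}. Its full proof is section \ref{app:lower}. The estimate of the energy in a tube consists of one conditioning and one triangle inequality in $L^2(\R)$.
\item The bound applies more widely than the original. It holds for every band-limited window, needs no upper bound on the oscillations, and requires only a constant amount of oscillation in a constant fraction of the coordinates.
\item In section \ref{sec:upper} we complete the separation with the upper bound for two hidden layers. This half was already elementary, and we follow the original construction.
\end{itemize}

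\subsection{Related works}

The closest works are the two just cited. The reduction to tubes (Lemma \ref{lemma:support}, which we reprove) is due to \citet{eldan2016power}. The target, the product density and the idea of cutting the window at the kink of the ReLU are due to \citet{venturi2022depth}, who also factor the Fourier transform of each separate orthant term. The product form of their setting is well known; see for instance the account in \citep{safran2025depth}. Our point is to use independence for the whole energy distribution. The tools for doing so are classical: the largest mass of an interval of given length is L\'evy's concentration function, and combining such bounds over independent coordinates is routine in the study of small ball probabilities \citep[e.g.][]{rudelson2008littlewood}.

Other techniques separate the same two depths for other targets and measures. Under bounds on the weights, there are separations on a product of spheres \citep{daniely2017depth}, in the unit ball \citep{safran2025depth} and for the Gaussian measure \citep{bortolotto2026depth}. Unrestricted weights and compactly supported measures are treated by \citet{safran2026every}, through the geometry of ReLU hyperplanes, and by \citet{zhu2026depth}, whose bound on the cube also tensorizes, through the rank of a matrix-valued test. These results do not cover \eqref{eq:target} under a band-limited window, and we know of no proof of that theorem besides the original one.

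\section{Preliminaries}

\subsection{Neural networks}

We let $\mathcal F_N$ be the set of functions
\begin{equation}\label{eq:shallow}
f_N(\bx)=\sum_{k=1}^N\sigma_k(\ba_k^T\bx),
\end{equation}
where $\ba_k\in\R^d$ and each $\sigma_k:\R\to\C$ is Borel measurable with at most polynomial growth. Biases and output weights are absorbed in the $\sigma_k$. Thus $\mathcal F_N$ contains every one-hidden-layer network with $N$ units and Lipschitz activations, which is the class considered by \citet{venturi2022depth}.

For upper bounds the activations are prescribed. A hidden layer with activation $\sigma$ is an affine map followed by $\sigma$ in each coordinate, and the output of a network is a complex linear combination of the units in its last hidden layer. For such a network $g$, we write $N(g)$ for the number of hidden units and $m_\infty(g)$ for the largest modulus of a weight.

\subsection{Activation assumptions}

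Only the upper bound needs a condition on the activation. The one below is implied by Assumption 1 of \citet{venturi2022depth}, which is modelled on that of \citet{eldan2016power}.

\begin{assumption}\label{ass:activation}
There is a constant $\nu_\sigma$ with the following property. For all $L,R\geq1$ and $\delta\in(0,1)$, every $L$-Lipschitz $h:\R\to\R$ vanishing outside $[-R,R]$ is within $\delta$, uniformly on $\R$, of a real one-hidden-layer network $\tilde h$ with activation $\sigma$ and $N(\tilde h)+m_\infty(\tilde h)\leq\nu_\sigma LR/\delta$.
\end{assumption}

\subsection{Notation}

The Fourier transform is $\hat g(\bxi)=\int g(\bx)e^{-2\pi i\bxi^T\bx}\,d\bx$, extended to an isometry of $L^2$. Throughout, we fix $K>0$ and a \emph{window}: a function $\psi\in L^2(\R)$ with $\norm\psi_2=1$ and $\hat\psi$ supported in $[-K,K]$. We set
$$
\varphi(\bx)=\prod_{j=1}^d\psi(x_j),\qquad d\mu=\abs{\varphi}^2\,d\bx,\qquad \norm g_{\mu,2}=\norm{g\varphi}_2 .
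$$
Then $\mu$ is a probability measure and $\hat\varphi$ is supported in $[-K,K]^d$. The \emph{tube} with direction $\ba\in\R^d$ is the closed set $T_\ba=\R\ba+[-K,K]^d$. The two halves of the window, and the larger of their norms, are denoted by
$$
\psi_0=\psi\ind_{(-\infty,0]},\qquad\psi_1=\psi\ind_{(0,\infty)},\qquad\rho=\max\{\norm{\psi_0}_2,\norm{\psi_1}_2\}.
$$
The formula $\psi(t)=\int_{-K}^K\hat\psi(\xi)e^{2\pi i\xi t}\,d\xi$ shows that $\abs\psi\leq\sqrt{2K}$ on $\R$ and that $\psi$ extends to an entire function. In particular $\psi$ cannot vanish on a half-line, so $\rho<1$. For an even window, $\rho^2=1/2$.

\section{The depth separation theorem}

The separation consists of a lower and an upper bound, which together say the following.

\begin{theorem}[Informal]
Let $\abs{\psi(t)}=O(\abs t^{-1})$, and let $r$, $\bv$, $\bw$ be polynomially bounded in $d$. Suppose that a constant fraction of the numbers $\abs{rw_j}$ exceed a constant depending only on $\psi$. Then two hidden layers approximate $f_{r,\bw,\bv}$ in $L^2(\mu)$ to error $\epsilon$ with $\mathrm{poly}(d,\epsilon^{-1})$ units and weights, while one hidden layer needs $e^{\Omega(d)}$ units to reach any fixed error below $1$.
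\end{theorem}

\subsection{The lower bound}\label{sec:lower}

\begin{theorem}\label{theo:lower}
For every $\theta\in(\rho^2,1)$ there is a constant $B$, depending only on $\psi$ and $\theta$, such that the following holds for all $d$, $N$, $r$, $\bv$ and $\bw$. If $\abs{rw_j}\geq B$ for at least $n$ indices $j$, then
\begin{equation}\label{eq:lower}
\inf_{f_N\in\mathcal F_N}\norm{f_{r,\bw,\bv}-f_N}_{\mu,2}^2\geq1-N\theta^{\,n-1}.
\end{equation}
\end{theorem}

The idea is to draw a random frequency $\bZ$ with density $\abs{\widehat{f_{r,\bw,\bv}\varphi}}^2$. The squared error is at least the probability that $\bZ$ misses the $N$ tubes of the network. Since $f_{r,\bw,\bv}\varphi$ is a product of univariate functions, the coordinates of $\bZ$ are independent. The ReLU splits the law of $Z_j$ into two bumps at distance $\abs{rw_j}$. Once we reveal the coordinate along which a tube moves fastest, staying in the tube forces every other $Z_j$ into an interval of length $4K$, which is too short to catch both bumps. This costs a factor $\theta$ in each of $n-1$ coordinates. Section \ref{app:lower} gives the details.

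The lower bound of \citet[section 3.1]{venturi2022depth} concerns a sequence $f^{(d)}=f_{r_d,\bw_d,\bv_d}$ and constants $k,\gamma,\eta>0$ such that
\begin{enumerate}
\item[(i)] $r_d\max_j\max\{\abs{v_{d,j}},\abs{v_{d,j}+w_{d,j}}\}=\Theta(d^k)$;
\item[(ii)] $r_d\abs{w_{d,j}}\geq\gamma d^2$ for at least $\eta d$ indices $j$;
\item[(iii)] $\psi\in L^1(\R)$ and $2K\norm\psi_1^2<2^{2\eta}$.
\end{enumerate}
It states that the squared error is at least $1-N\alpha^d\,O(d^{k+1})$ for some $\alpha\in(0,1)$. We obtain this from (ii) alone, and without the polynomial factor.

\begin{corollary}\label{cor:original}
Under (ii), there are $\alpha\in(0,1)$ and $C>0$ such that, for all $d,N\geq1$,
$$
\inf_{f_N\in\mathcal F_N}\norm{f^{(d)}-f_N}_{\mu,2}^2\geq1-CN\alpha^d .
$$
\end{corollary}

\begin{proof}
Fix $\theta$ and $B$ as in Theorem \ref{theo:lower}, and put $\alpha=\theta^\eta$, $d_0=\sqrt{B/\gamma}$ and $C=\theta^{-1}\alpha^{-d_0}$. For $d\geq d_0$, apply \eqref{eq:lower} with $n=\lceil\eta d\rceil$. For $d<d_0$, the right-hand side is negative.
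\end{proof}

\begin{remark}
Some hypothesis involving many coordinates of $\bw$ is unavoidable. If $\bv$ and $\bw$ are multiples of the same coordinate vector, then the target itself belongs to $\mathcal F_1$.
\end{remark}

\begin{remark}\label{remark:constants}
The statements above need no numerical constants, but the method supplies them. Section \ref{app:constants} proves the following two facts.
\begin{enumerate}
\item[(a)] In Theorem \ref{theo:lower} one may take $B=4K+3K/(\sqrt\theta-\rho)$.
\item[(b)] If $\psi$ is even and (ii) and (iii) hold, then the squared error is at least $1-N\alpha^d\,O(d)$ with $\alpha=(K\norm\psi_1^2/2)^\eta\leq2^{1-2\eta}K\norm\psi_1^2$.
\end{enumerate}
The last quantity is the value of $\alpha$ produced by the original proof, which uses evenness of $\psi$. So nothing is lost in the exponential rate either.
\end{remark}

\begin{example}
The example of \citet{venturi2022depth} is $f^{(d)}(\bx)=\exp(2\pi id^2\sum_j(x_j)_+)$ with $\psi(t)=\sqrt{3/2}\,(\sin(\pi t)/(\pi t))^2$ and $K=1$. They report the bound $1-1300Nd^2(3/4)^d$. For $d\geq4$, Remark \ref{remark:constants}(a) allows $\sqrt\theta=2^{-1/2}+3/(d^2-4)$, and then
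$$
\theta^{d-1}\leq2^{1-d}\exp\Big(\frac{6\sqrt2\,(d-1)}{d^2-4}\Big)\leq2^{1-d}e^{3\sqrt2/2}\leq17\cdot2^{-d}.
$$
The squared error is therefore at least $1-17N2^{-d}$.
\end{example}

\begin{example}
The window $\psi(t)=\sin(\pi t)/(\pi t)$, for which $K=1/2$, is not integrable and is excluded by (iii). For this window and $\theta=3/4$, Remark \ref{remark:constants}(a) gives $B<12$. Hence the target $\exp(24\pi i\sum_j(x_j)_+)$, whose weights do not grow with $d$, has squared distance at least $1-N(3/4)^{d-1}$ from $\mathcal F_N$.
\end{example}

\subsection{The upper bound}\label{sec:upper}

The phase of $f_{r,\bw,\bv}$ is computed by $2d$ ReLU units, so a second hidden layer only has to approximate a function of one variable. This gives the next theorem, whose proof is in section \ref{app:upper}.

\begin{theorem}\label{theo:upper}
Let $\sigma$ satisfy Assumption \ref{ass:activation} and let $\abs{\psi(t)}=O(\abs t^{-1})$. For $\epsilon\in(0,1)$, put
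$$
\Lambda=1+\abs r(\norm\bv_1+\norm\bw_1),\qquad M=d\Lambda\epsilon^{-3/2}.
$$
There is a network $g$, with a ReLU hidden layer followed by a hidden layer with activation $\sigma$, such that
$$
\norm{f_{r,\bw,\bv}-g}_{\mu,2}^2\leq\epsilon\qquad\text{and}\qquad N(g)+m_\infty(g)=O(M).
$$
The same error is attained with activation $\sigma$ in both hidden layers, $N(g)=O(dM)$ and $m_\infty(g)=O(M^2)$. The implied constants depend only on $\psi$ and $\sigma$.
\end{theorem}

If $\abs r$, $\norm\bv_\infty$ and $\norm\bw_\infty$ are $O(d^k)$, then $M=O(d^{2(1+k)}\epsilon^{-3/2})$. This is the rate in \citet[section 3.2]{venturi2022depth}, whose construction also keeps the ReLU in the first layer. Corollary \ref{cor:original} and Theorem \ref{theo:upper} thus give both halves of their separation.

\appendix

\section{Proofs of the lower and upper bounds}

\subsection{Proof of Theorem \ref{theo:lower}}\label{app:lower}

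Write $f=f_{r,\bw,\bv}$ and let $f_N$ be as in \eqref{eq:shallow}. We may assume that every $\ba_k$ is nonzero, since a constant term can be given any direction. We may also assume that $f_N\varphi\in L^2$, since otherwise the error is infinite. We use one property of the network, proved at the end of this section.

\begin{lemma}[after \citealp{eldan2016power}]\label{lemma:support}
The function $\widehat{f_N\varphi}$ vanishes almost everywhere outside $U=T_{\ba_1}\cup\dots\cup T_{\ba_N}$.
\end{lemma}

\paragraph{The energy is a product measure.}
We have $(f\varphi)(\bx)=\prod_jg_j(x_j)$, where $g_j(t)=\psi(t)e^{2\pi ir(v_jt+w_jt_+)}$ has unit $L^2$ norm. Hence $\abs{\widehat{f\varphi}}^2$ is the density of a random vector $\bZ$ whose coordinates $Z_j$ are independent, with densities $\abs{\hat g_j}^2$. Plancherel's identity, Lemma \ref{lemma:support} and a union bound give
\begin{equation}\label{eq:union}
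\norm{f-f_N}_{\mu,2}^2=\norm{\widehat{f\varphi}-\widehat{f_N\varphi}}_2^2\geq\Prob(\bZ\notin U)\geq1-\sum_{k=1}^N\Prob(\bZ\in T_{\ba_k}).
\end{equation}

\paragraph{The mass of an interval.}
Since $\hat\psi_0,\hat\psi_1\in L^2$, we can choose $B>4K$ so that both have $L^2$ norm at most $\sqrt\theta-\rho$ on the set $\{\abs\xi\geq B/2-2K\}$. Cutting $g_j$ at the origin yields
\begin{equation}\label{eq:bumps}
\hat g_j(\xi)=\hat\psi_0(\xi-rv_j)+\hat\psi_1(\xi-rv_j-rw_j).
\end{equation}
Suppose that $\abs{rw_j}\geq B$, and let $I$ be any interval of length $4K$. One of the points $rv_j$ and $rv_j+rw_j$ is at distance at least $B/2$ from the midpoint of $I$, hence at least $B/2-2K$ from $I$. The corresponding term of \eqref{eq:bumps} has norm at most $\sqrt\theta-\rho$ in $L^2(I)$, and the other term has norm at most $\rho$. By the triangle inequality,
\begin{equation}\label{eq:interval}
\Prob(Z_j\in I)=\norm{\hat g_j}_{L^2(I)}^2\leq\theta .
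\end{equation}

\paragraph{The mass of a tube.}
Let $\ba\neq0$. Rescaling $\ba$ does not change $T_\ba$, so we may assume that $a_m=\norm\ba_\infty=1$ for some $m$. A point of $T_\ba$ has the form $\bxi=s\ba+\by$ with $\norm\by_\infty\leq K$, and so satisfies
$$
\abs{\xi_j-a_j\xi_m}=\abs{y_j-a_jy_m}\leq2K\qquad\text{for all }j.
$$
Conditioning on $Z_m$ and using independence, we get
$$
\Prob(\bZ\in T_\ba)\leq\sup_{z\in\R}\,\prod_{j\neq m}\Prob\big(\abs{Z_j-a_jz}\leq2K\big)\leq\theta^{\,n-1},
$$
because \eqref{eq:interval} applies to at least $n-1$ of the factors. Inserting this in \eqref{eq:union} proves the theorem. \qed

\begin{proof}[Proof of Lemma \ref{lemma:support}]
Let $\chi$ be smooth with compact support in the open set $\R^d\setminus U$. As $\varphi$ is bounded, $\varphi\hat\chi$ decays faster than any power of $\norm\bx_2$, so all the integrals below converge absolutely. Let $\lambda_k$ be the image of the complex measure $\varphi\hat\chi\,d\bx$ under $\bx\mapsto\ba_k^T\bx$. For every $s\in\R$,
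$$
\hat\lambda_k(s)=\int e^{-2\pi is\ba_k^T\bx}\varphi(\bx)\hat\chi(\bx)\,d\bx=\int\hat\varphi(\bxi+s\ba_k)\chi(\bxi)\,d\bxi=0,
$$
since $\hat\varphi(\cdot+s\ba_k)$ is supported in $T_{\ba_k}$. A finite measure is determined by its Fourier transform, so $\lambda_k=0$. Therefore
$$
\int\widehat{f_N\varphi}\,\chi=\int f_N\varphi\hat\chi=\sum_{k=1}^N\int\sigma_k\,d\lambda_k=0 .
$$
Since $\chi$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{theo:upper}}\label{app:upper}

We truncate to a cube, as in \citet[section A.2]{venturi2022depth}. The decay of $\psi$ gives $\mu(\norm\bx_\infty>R)=O(d/R)$. Choose $1\leq R=O(d/\epsilon)$ so that the cube $Q=[-R,R]^d$ satisfies $\mu(Q^c)\leq\epsilon/16$. The normalized phase
$$
p(\bx)=\frac r\Lambda(\bv^T\bx+\bw^T\bx_+)=\frac r\Lambda\sum_{j=1}^d\big[(v_j+w_j)(x_j)_+-v_j(-x_j)_+\big]
$$
is a combination of $2d$ ReLU units whose coefficients have total modulus at most $2$. It satisfies $\abs p\leq R$ on $Q$. Let
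$$
h(t)=e^{2\pi i\Lambda t}\min\{1,(R+1-\abs t)_+\},\qquad L=2\pi\Lambda+1 .
$$
Then $h$ is $L$-Lipschitz, $\abs h\leq1$, and $h\circ p=f_{r,\bw,\bv}$ on $Q$. Assumption \ref{ass:activation}, applied to the real and imaginary parts of $h$, gives a network $\tilde h$ with $\norm{h-\tilde h}_\infty\leq\sqrt\epsilon/4$ and $N(\tilde h)+m_\infty(\tilde h)=O(LR/\sqrt\epsilon)=O(M)$.

Let $q:\R^d\to\R$ be any continuous function with $\abs{q-p}\leq\sqrt\epsilon/(4L)$ on $Q$. Then $\abs{f_{r,\bw,\bv}-\tilde h\circ q}\leq\sqrt\epsilon/2+2\cdot\ind_{Q^c}$ everywhere, and so
$$
\norm{f_{r,\bw,\bv}-\tilde h\circ q}_{\mu,2}\leq\sqrt\epsilon/2+2\mu(Q^c)^{1/2}\leq\sqrt\epsilon .
$$
The choice $q=p$ proves the first claim.

For the second claim, note that the tent function $(R-\abs{t-R})_+$ equals $t_+$ on $[-R,R]$. By Assumption \ref{ass:activation}, it is within $\sqrt\epsilon/(8L)$ of a network with activation $\sigma$ whose size and weights are $O(M)$. Substituting this network for each of the $2d$ ReLU units of $p$ gives an admissible $q$ with $O(dM)$ units. Each second-layer weight of $\tilde h\circ q$ is a product of two numbers of size $O(M)$. \qed

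\subsection{Proof of the explicit bounds in Remark \ref{remark:constants}}\label{app:constants}

Nothing in this section is needed for Theorems \ref{theo:lower} and \ref{theo:upper} or for Corollary \ref{cor:original}. Integration by parts gives, for almost every $\xi$,
\begin{equation}\label{eq:parts}
2\pi i\xi\,\hat\psi_1(\xi)=\psi(0)+\widehat{\psi'\ind_{(0,\infty)}}(\xi).
\end{equation}
The same identity holds for $\psi_0$, with $-\psi(0)$ and the other half-line.

\paragraph{Part (a).}
We have $\abs{\psi(0)}\leq\sqrt{2K}$ and, by Plancherel's identity, $\norm{\psi'}_2\leq2\pi K$. Let $J$ be an interval of length $4K$ at distance at least $B/2-2K$ from the origin. For $\ell\in\{0,1\}$, equation \eqref{eq:parts} gives
$$
\norm{\hat\psi_\ell}_{L^2(J)}\leq\frac{\sqrt{2K}\sqrt{4K}+2\pi K}{2\pi(B/2-2K)}\leq\frac{3K}{B-4K}=\sqrt\theta-\rho .
$$
This is the only property of $B$ used to derive \eqref{eq:interval}.

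\paragraph{Part (b).}
Put $\beta=K\norm\psi_1^2/2$. Since $\eta\leq1$, hypothesis (iii) gives $\beta<1$. Moreover $1=\norm{\hat\psi}_2^2\leq2K\norm\psi_1^2=4\beta$, so
$$
\beta^\eta=4^{-\eta}(4\beta)^\eta\leq4^{-\eta}\cdot4\beta=2^{1-2\eta}K\norm\psi_1^2 .
$$
By \eqref{eq:union}, it remains to show that every tube has mass $O(d)\,\beta^{\eta d}$.

Evenness gives $\abs{\hat\psi_\ell}\leq\norm\psi_1/2$. If $\kappa$ is a Schwartz function with $\hat\kappa=1$ on $[-K,K]$, then $\psi'=\psi*\kappa'\in L^1$, so \eqref{eq:parts} also gives $\abs{\hat\psi_\ell(\xi)}=O(1/\abs\xi)$. For the indices $j$ in (ii), equation \eqref{eq:bumps} then implies $\norm{\hat g_j}_\infty\leq\norm\psi_1/2+O(d^{-2})$. Thus $Z_j$ lies in any given interval of length $2K(1+1/d)$ with probability at most $\theta_d=\beta(1+O(1/d))$, and $\theta_d<1$ for large $d$.

We now discretize the tube estimate, at the scale of the covering used by \citet{venturi2022depth}. Let $\bxi=s\ba+\by\in T_\ba$ with $a_m=\norm\ba_\infty=1$, as before. Divide $[-K,K]$ into $d$ equal intervals, and let $c$ be the midpoint of one that contains $y_m$. Then
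$$
\abs{\xi_j-a_j(\xi_m-c)}=\abs{y_j-a_j(y_m-c)}\leq K(1+1/d)\qquad\text{for all }j .
$$
Summing over the $d$ possible values of $c$ and conditioning on $Z_m$, we obtain $\Prob(\bZ\in T_\ba)\leq d\,\theta_d^{\,\eta d-1}=O(d)\,\beta^{\eta d}$. \qed

\end{document}
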